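# Analyzing TPA without martingales

Claude

*Autonomous unpublished manuscript*

**Summary**

TPA estimates the measures of a continuous family of nested sets by counting the samples needed to travel inward through them. Huber and Schott showed that, with exact samples, the estimates are accurate for all of the sets at once. Their guarantee rests on a maximal inequality for the Poisson process, which is usually proved with continuous time martingales. Here that inequality is obtained from a product of exponential densities, a geometric series, and the fact that disjoint events have total probability at most 1. One argument covers both tails, and the restriction on the size of the deviation disappears. The same product gives the distribution of the output of TPA, so the whole analysis is self-contained.

*Keywords and Phrases:* Adaptive Monte Carlo; Likelihood ratio; Omnithermal approximation; Poisson process.

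## 1. INTRODUCTION

A Monte Carlo estimate of an integral is most useful when its error can be bounded without estimating a variance. The Tootsie Pop Algorithm (TPA) of Huber and Schott (2010) has this property. A typical target is the integrated likelihood

$$Z=\int_B L(b\mid y)\,d\mu_{\text{prior}}(b),$$

which is the measure $\mu(B)$ of the parameter space $B$ when $d\mu=L\,d\mu_{\text{prior}}$. TPA compares $B$ with a small subset $B'$ of known measure by estimating $T=\ln(\mu(B)/\mu(B'))$.

When the samples are exact, $r$ runs of the algorithm produce a Poisson process $N$ of rate $r$ on $[0,T]$. The main error bound is Theorem 2 of Huber and Schott (2010): for $0<\epsilon\le 2.3\,T$,

$$\Pr\left(\sup_{t\in[0,T]}|N(t)/r-t|\ge\epsilon\right)\le 2\exp\left(-\frac{r\epsilon^2}{2T}\Big(1-\frac{\epsilon}{T}\Big)\right).\tag{1}$$

This note gives an elementary proof of (1) for every $\epsilon>0$. The idea is to compare two rates, as in the sequential test of Wald (1945). Every way in which the process can first stray above its mean by $\epsilon$ is much more likely at a slightly higher rate. At that rate the probabilities still add up to at most 1, so at the true rate their sum is small. A slightly lower rate handles the other side.

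The next section describes TPA and derives the distribution of its points, including a proof of Theorem 1 of Huber and Schott. Section 3 proves (1) and the resulting bound on the number of runs. The results keep their original numbers, and none of the original results is assumed. The final section compares the argument with earlier proofs.

## 2. THE POINTS GENERATED BY TPA

The algorithm needs the following ingredients.

(a) A measure $\mu$ on a measurable space $(\Omega,\mathcal F)$.

(b) A *center* $B'$ inside a *shell* $B$, with $0<\mu(B')<\mu(B)<\infty$.

(c) Measurable sets $A(\beta)$, increasing in $\beta\in\mathbb R$, whose measure $m(\beta)=\mu(A(\beta))$ is continuous and tends to $m(-\infty):=0$ as $\beta\to-\infty$.

(d) Indices $\beta_{B'}<\beta_B$ at which the family equals $B'$ and $B$.

The index $\beta_B=\infty$ may also be used, provided $m$ is continuous there.

A step from index $\beta$ draws a fresh sample $X$ from $\mu$ conditioned on $A(\beta)$, and moves to $\beta'=\inf\{b:X\in A(b)\}$. All draws are assumed to be exact. A run begins at $\beta_0=\beta_B$ and produces $\beta_1,\beta_2,\ldots$ in this way. It records those values that exceed $\beta_{B'}$, and stops at the first that does not.

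Each step retains a uniformly distributed fraction of the measure.

**Theorem 1** *Assume (a) and (c), and take one step from an index $\beta$ with $0<m(\beta)<\infty$. Then $U=m(\beta')/m(\beta)$ is uniform on $[0,1]$.*

*Proof.* Given $a\in(0,1)$, use (c) to choose $b<\beta$ with $m(b)=a\,m(\beta)$. Then

$$U<a\ \Rightarrow\ \beta'<b\ \Rightarrow\ X\in A(b)\ \Rightarrow\ \beta'\le b\ \Rightarrow\ U\le a.$$

The middle event has probability $a$, so $\Pr(U\le a)=a$ unless $a$ is an atom of $U$. There are at most countably many atoms, so monotonicity extends the equality to all $a\in(0,1)$. □

Measure the progress of a run by

$$t(\beta)=\ln(\mu(B)/m(\beta)),\qquad T=t(\beta_{B'}).$$

For the analysis, let the run continue forever, and put $S_i=t(\beta_i)$. Given the past, the next gap $S_{i+1}-S_i$ is distributed as $-\ln U$. Hence the gaps are independent exponential random variables of rate 1.

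In general, a *Poisson process of rate $q$* is the counting function $N(t)=\#\{i\ge1:S_i\le t\}$ of points $0=S_0<S_1<\cdots$ whose gaps are independent exponentials of rate $q$. Write $\Pr_q$ for its law. Only this definition will be used.

### 2.1. *A telescoping product*

Let $\Delta_n=\{s\in\mathbb R^n:0<s_1<\cdots<s_n\}$, and set $s_0=0$. (The set $\Delta_0$ is a single point of volume 1.) For $t\ge s_n$, multiply the density of $(S_1,\ldots,S_n)$ at $s$ by the conditional probability that $S_{n+1}>t$. The result is

$$\left(\prod_{i=1}^n qe^{-q(s_i-s_{i-1})}\right)e^{-q(t-s_n)}=q^ne^{-qt}.\tag{2}$$

This holds separately for each $s$, so $t$ is allowed to depend on $s$. For a Borel set $D\subseteq\Delta_n$ and a Borel function $\tau$ on $D$ with $s_n\le\tau(s)<\infty$, integration gives

$$\Pr_q\big((S_1,\ldots,S_n)\in D,\ S_{n+1}>\tau(S_1,\ldots,S_n)\big)=\int_D q^ne^{-q\tau(s)}\,ds.\tag{3}$$

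For instance, take $\tau\equiv t$ and $D=\{s\in\Delta_n:s_n\le t\}$, which has volume $t^n/n!$. Then (3) reads

$$\Pr_q(N(t)=n)=e^{-qt}(qt)^n/n!.$$

These probabilities sum to 1. In particular, a run of TPA stops with probability 1.

### 2.2. *Pooling the runs*

Now merge the points of $r$ independent runs. Ties have probability 0. Fix an assignment of the first $n$ merged points to the runs. These points are $s_1<\cdots<s_n$ exactly when each run begins with the points assigned to it and has its next point beyond $s_n$.

By (2) with $q=1$ and $t=s_n$, each run contributes a factor $e^{-s_n}$ to the density, however many points it was assigned. There are $r^n$ assignments, so the first $n$ merged points have density $r^ne^{-rs_n}$. For every $n$ this is the density (2) with $q=r$ and $t=s_n$. Therefore the merged points form a Poisson process of rate $r$.

## 3. OMNITHERMAL APPROXIMATION

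For $\beta\in[\beta_{B'},\beta_B]$, let $K(\beta)$ be the number of values recorded in $r$ runs that are at least $\beta$. TPA estimates $\mu(B)/\mu(A(\beta))=e^{t(\beta)}$ by $e^{K(\beta)/r}$. Huber and Schott call an approximation *omnithermal* when it holds for all such $\beta$ together.

Let $N$ be the merged process. Since $t(\beta_i)<t(\beta)$ implies $\beta_i>\beta$, and $\beta_i\ge\beta$ implies $t(\beta_i)\le t(\beta)$,

$$N(t(\beta)-)\le K(\beta)\le N(t(\beta)),\tag{4}$$

where $N(t-)$ counts the points strictly before $t$. For fixed $\beta$ the outer terms agree almost surely, so $K(\beta)$ is Poisson with mean $r\,t(\beta)$. To control all $\beta$ at once, it is enough to keep $N(t)/r$ close to $t$ throughout $[0,T]$.

**Theorem 2** *Let $r,T,\epsilon$ be positive real numbers, and let $N$ be a Poisson process of rate $r$. Then*

$$\Pr\left(\sup_{t\in[0,T]}|N(t)/r-t|\ge\epsilon\right)\le 2e^{-h},\qquad\text{where } h=\frac{r\epsilon^2}{2(T+\epsilon/3)}.$$

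This contains (1), because $1/(T+\epsilon/3)\ge(1-\epsilon/T)/T$.

*Proof.* Fix a sign $\sigma\in\{1,-1\}$, and call $t\in[0,T]$ *bad* for a path $N$ if $\sigma(N(t)/r-t)\ge\epsilon$. The number $r$ in this definition stays fixed, whatever rate is used to generate the path. By right continuity, a path with a bad time has a first one. Let $F_n$ be the event that there is a bad time and that $N$ equals $n$ at the first one. The events $F_0,F_1,\ldots$ are disjoint.

For $s\in\Delta_n$, let $\tau(s)$ be the first bad time of the path that jumps at $s_1,\ldots,s_n$ and nowhere else. Let $D_n$ be the set of $s$ for which this time exists and is at least $s_n$. (Both are Borel, and are written out after the proof.) When $s=(S_1,\ldots,S_n)$, this path agrees with $N$ before time $S_{n+1}$. So $F_n$ is exactly the event in (3) with $D=D_n$, and

$$\Pr_q(F_n)=\int_{D_n}q^ne^{-q\tau(s)}\,ds\qquad\text{for every }q>0.\tag{5}$$

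Choose $q=re^{\sigma\alpha}$, where $\alpha=\epsilon/(T+\epsilon/3)<3$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge 2$,

$$e^{\sigma\alpha}-1-\sigma\alpha\le\sum_{k\ge2}\frac{\alpha^k}{k!}\le\frac{\alpha^2}{2(1-\alpha/3)}=\frac{\alpha\epsilon}{2T}.$$

On $D_n$ we have $\sigma(n/r-\tau)\ge\epsilon$ and $0\le\tau\le T$. Therefore

$$\ln\frac{q^ne^{-q\tau}}{r^ne^{-r\tau}}=r\alpha\,\sigma(n/r-\tau)-r\tau\,(e^{\sigma\alpha}-1-\sigma\alpha)\ge r\alpha\epsilon-\frac{r\alpha\epsilon}{2}=h.$$

Comparing the integrands in (5) at the two rates now gives

$$\Pr_r(\text{some time is bad})=\sum_{n\ge0}\Pr_r(F_n)\le e^{-h}\sum_{n\ge0}\Pr_q(F_n)\le e^{-h}.$$

Adding the two signs shows that the supremum exceeds $\epsilon$ with probability at most $2e^{-h}$. To include equality, apply this with $\epsilon'<\epsilon$ and let $\epsilon'\uparrow\epsilon$. □

Because $N(t)/r-t$ rises only by jumps and falls only continuously, $\tau$ and $D_n$ have a simple form.

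- For $\sigma=1$, $\tau(s)=s_n$. The set $D_n$ is given by $s_k>k/r-\epsilon$ for $k<n$, together with $s_n\le\min\{n/r-\epsilon,\,T\}$.
- For $\sigma=-1$, $\tau(s)=n/r+\epsilon$. The set $D_n$ is empty if this exceeds $T$. Otherwise it is given by $s_k\le(k-1)/r+\epsilon$ for $1\le k\le n$.

Huber and Schott deduce that $2T(3\epsilon^{-1}+\epsilon^{-2})\ln(2/\delta)$ runs give an omnithermal approximation within a factor of $1+\epsilon$, with failure probability below $\delta$, when $T>1$ and $\epsilon<0.3$. The following statement includes theirs.

**Corollary 2.1** *Assume (a) through (d), and let $T\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Make*

$$r\ge2T(2\epsilon^{-1}+\epsilon^{-2})\ln(2/\delta)$$

*independent runs of TPA with exact samples. Then with probability greater than $1-\delta$,*

$$(1+\epsilon)^{-1}\le\frac{\exp(K(\beta)/r)}{\mu(B)/\mu(A(\beta))}\le1+\epsilon\qquad\text{for all }\beta\in[\beta_{B'},\beta_B].$$

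*Proof.* Put $\eta=\ln(1+\epsilon)$. If $|N(t)/r-t|\le\eta$ throughout $[0,T]$, then the same is true with $N(t-)$ in place of $N(t)$, and (4) gives the required inequalities.

By convexity, $\eta=\int_0^\epsilon(1+x)^{-1}dx\ge\epsilon/(1+\epsilon/2)$, so $\eta^{-1}\le\epsilon^{-1}+1/2$. Using $T\ge1$ and $\epsilon\le1$,

$$\frac{T+\eta/3}{\eta^2}\le T\left(\frac1{\eta^2}+\frac1{3\eta}\right)\le T\left(\frac1{\epsilon^2}+\frac4{3\epsilon}+\frac5{12}\right)<T\left(\frac1{\epsilon^2}+\frac2\epsilon\right).$$

Hence Theorem 2, applied with deviation $\eta$, has $h>\ln(2/\delta)$. The failure probability is therefore less than $\delta$. □

## 4. COMPARISON TO EARLIER PROOFS

Huber and Schott (2010, 2014) argue for (1) through Doob's inequality for right continuous submartingales. The shortest earlier route known to me applies the inequality of Ville (1939) to the martingale

$$\exp\big(\alpha N(t)-rt(e^\alpha-1)\big).$$

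Howard et al. (2020) develop that method in great generality. The bound in Theorem 2 is not new: it follows from their Corollary 11(b), which extends an inequality of Shorack and Wellner (1986, Appendix B). What is offered here is a simpler derivation of the TPA guarantee.

- **What is removed.** Starting from the exponential gaps that TPA supplies, the martingale route needs independent increments, the Poisson moment generating function, a maximal inequality in discrete time, and its extension to continuous time. Here those four steps are replaced by the product (2) and the disjointness of the $F_n$. A proof that quotes the four steps is also short on the page, but the present one has no such theory behind it. Moreover, (2) already supplies the Poisson counts and the pooling of runs, which either route needs.

- **What is shortened.** The original argument treats the tails separately, uses a Taylor bound valid up to the numerical constant $2.31858\ldots$, and needs a second expansion for the corollary. Here both tails use the geometric series familiar from Bernstein's inequality, and the corollary uses one convexity bound.

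- **What is borrowed.** Comparing two laws at the first crossing of a boundary is Wald's (1945) method for bounding the errors of a sequential test. Dvoretzky, Kiefer and Wolfowitz (1953) studied such tests for Poisson processes, and the same change of measure is standard in ruin theory (Asmussen and Albrecher, 2010). The martingale above is the ratio of the two integrands in (5). The point used here is that the first bad time is a function of the points already seen, so the comparison is a pointwise inequality between finite dimensional integrands.

- **The one step law.** Theorem 1 is a form of the probability integral transform. Its proof above condenses that of Huber and Schott by using one level set in place of two. Harris et al. (2026, Proposition 12) give a short computation for the special case of Gibbs distributions. The product (2) is the classical likelihood of a Poisson process. The Poisson law for the number of steps is also known from record values (Shorrock, 1972), and Murray (2010) points out that Skilling had observed it for nested sampling.
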